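# What Kernel Conditional Dependence Measures Estimate

Claude

*Autonomous unpublished manuscript*

## Abstract

The normalized conditional cross-covariance operator is a standard kernel tool for measuring the dependence of $X$ and $Y$ given $Z$. We show that its consistency theorems apply to no continuous $Z$, and that the symmetric measure built from it then takes only the values $0$ and $\infty$. We determine what the estimator converges to once it is divided by the effective dimension of $Z$. For Gaussian kernels the limit is the conditional mean square contingency averaged over the *equilibrium measure* of the support of $Z$. For Laplace kernels it is an explicit quantity that is positive even under conditional independence. Both limits follow from one trace formula, which also yields a necessary and sufficient condition on the kernel for the statistic to measure conditional dependence. Finally, we give a reweighted rank estimator whose limit is invariant to all invertible transformations. It is consistent for every copula density bounded away from zero and infinity, with no smoothness assumption.

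## 1. Introduction

Feature selection, causal discovery and the learning of graphical models all ask whether two variables remain dependent once a third is known. One would like to answer with a single number that vanishes exactly under conditional independence, ignores the units of measurement, and can be computed from a sample.

Fukumizu et al. (2008) proposed such a number, $I^{COND}$. Its estimator needs only three Gram matrices, and its population value does not involve the kernels. Reddi & Póczos (2013) asked about the invariance and convergence of this approach. They studied a one-sided variant and made its estimator scale invariant by computing it from ranks.

The conditional results of both papers rest on a Hilbert-Schmidt assumption that, as we show, fails for every continuous conditioning variable. This reopens the most basic question about the estimator: what does it estimate?

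Let $\chi^2(u)$ be the mean square contingency of $X$ and $Y$ given that the copula transform of $Z\in\mathbb R^d$ equals $u$. With Gaussian kernels, ranks and regularization $\epsilon_m$, the answer is

$$\widehat I^{COND}=\frac1{d!}\left(\frac{\log(1/\epsilon_m)}{\log\log(1/\epsilon_m)}\right)^{d}\left(\int_{[0,1]^d}\frac{\chi^2(u)\,du}{\prod_j\pi\sqrt{u_j(1-u_j)}}+o_p(1)\right).$$

The weights in this integral do not depend on the distribution of $Z$.

**Main contributions:** (i) We prove that $I^{COND}\in\{0,\infty\}$ for continuous $Z$, and we restore the consistency of the one-sided variant. (ii) We prove a trace formula for the statistic and for all higher moments of the squared kernel partial canonical correlations. (iii) We characterize the kernels for which the normalized statistic vanishes under conditional independence. (iv) We compute the limit for Gaussian, Laplace and Matérn kernels. (v) We show that without ranks the statistic is not scale invariant even asymptotically. (vi) We give a rank estimator with a symmetric, kernel-free and fully invariant limit.

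**Related work:** Unnormalized kernel measures of conditional dependence are studied by Zhang et al. (2011), Sheng & Sriperumbudur (2019), Park & Muandet (2020) and Huang et al. (2022). Their targets depend on the kernels by design. Nearest neighbor estimators are given by Póczos & Schneider (2012) and Azadkia & Chatterjee (2021). The use of ranks in kernel measures goes back to Póczos et al. (2012). We know of no earlier limit theorem that applies to $\widehat I^{COND}$ with continuous $Z$.

Our trace formula is a theorem of Szegő type. Deriving such theorems from small commutators is an idea found in Arveson (1994) and Bédos (1997). Eigenvalue asymptotics for translation invariant kernels are due to Widom (1963; 1964). Pauwels et al. (2018) found the asymptotic leverage scores of Matérn-type kernels, which explain the spatial weight in Theorem 6. For the Gaussian kernel we reduce to a theorem of Berman et al. (2011), from whom we also borrow the device of differentiating a log-determinant. The passage from population to sample is a perturbation argument in the spirit of Fukumizu et al. (2007).

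**Notation:** $P$ is the law of $(X,Y,Z)$, and $P_z$ is the law of $(X,Y)$ given $Z=z$. On $L^2(P)$, $E_U$ is conditional expectation given $U$, $E_0$ is the projection on constants, and $M_a$ is multiplication by $a$. For operators, $\|\cdot\|_s$ is the Schatten $s$-norm, so $\|\cdot\|_2=\|\cdot\|_{HS}$. The positive constants $c,C$ depend on neither $\epsilon$ nor $m$.

## 2. Conditional Dependence using the Hilbert-Schmidt Norm

Let $X$ and $Y$ take values in unit cubes, and let $Z$ have infinite compact support $\mathcal Z\subset\mathbb R^d$. Write $\bar d$ for the dimension of $(X,Y,Z)$. The kernels $k_X,k_Y,k_Z$ are continuous and universal. The extended variables $X'=(X,Z)$ and $Y'=(Y,Z)$ carry the product kernels, and $\mathcal H_U$ is the reproducing kernel Hilbert space of a variable $U$.

The normalized cross-covariance operators are defined, with the usual range conventions, by $\Sigma_{UU'}=\Sigma_{UU}^{1/2}V_{UU'}\Sigma_{U'U'}^{1/2}$. Put $V_{UU'|Z}=V_{UU'}-V_{UZ}V_{ZU'}$. The measure of Fukumizu et al. and the one-sided variant of Reddi & Póczos are

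$$I^{COND}=\|V_{Y'X'|Z}\|_{HS}^2,\qquad D_{HS}(X,Y|Z)=\|V_{YX'|Z}\|_{HS}^2 .$$

Given $m$ i.i.d. observations, let $G_U$ be the centered Gram matrix and $\widehat R_U=G_U(G_U+m\epsilon_mI)^{-1}$. For integers $q\ge1$ define

$$\widehat S_q=\operatorname{Tr}\Big[\big(\widehat R_{Y'}(I-\widehat R_Z)\widehat R_{X'}(I-\widehat R_Z)\big)^q\Big].\tag{1}$$

Then $\widehat S_1=\widehat I^{COND}$, and replacing $Y'$ by $Y$ in $\widehat S_1$ gives $\widehat D_{HS}(X,Y|Z)$. The *copula version* of a statistic is computed from the coordinatewise ranks divided by $m$. For it we assume continuous marginals, and the kernels are defined on the unit cubes.

**Theorem 1.** *(Zero–infinity law) The operator $V_{ZX'}$ is not compact. If $P_Z$ has no atoms, then $I^{COND}=0$ when $X\perp\!\!\!\perp Y|Z$, and $I^{COND}=\infty$ otherwise.*

*Proof.* The map $h\mapsto h(U)-\mathbb Eh(U)$ has polar decomposition $Q_U\Sigma_{UU}^{1/2}$, and $Q_UQ_U^*=E_U-E_0$ by universality. Hence $V_{UU'}=Q_U^*Q_{U'}$. These partial isometries identify $V_{ZX'}$, $V_{YX'|Z}$ and $V_{Y'X'|Z}$ with

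$$E_Z-E_0,\qquad E_Y(E_{X'}-E_Z),\qquad V=E_{Y'}E_{X'}-E_Z .$$

The first is a projection of infinite rank. The operator $V$ vanishes exactly under conditional independence, and it commutes with multiplication by functions of $Z$.

Suppose $Vf\ne0$. The measure $A\mapsto\mathbb E[1_A(Z)(Vf)^2]$ has no atoms, so it admits infinitely many orthogonal functions $a_j$ with values $\pm1$. The vectors $a_jf$ are bounded, while their images $a_jVf$ are orthogonal and have the same nonzero norm. Thus $V$ is not compact. □

The conditional part of Theorem 5 of Fukumizu et al. (2008), applied to extended variables, requires $V_{ZX'}$ to be Hilbert-Schmidt. So do the conditional parts of Theorems 4, 7 and 9 of Reddi & Póczos (2013). These hypotheses can therefore hold only when $Z$ has finite support. For the one-sided variant, consistency survives.

**Theorem 2.** *(Consistency of the one-sided estimator) Suppose the kernels are Lipschitz, $V_{YX'}$ is Hilbert-Schmidt, $\epsilon_m\to0$ and $\epsilon_m^2m\to\infty$. Then $\widehat D_{HS}(X,Y|Z)$ and its copula version converge in probability to $D_{HS}(X,Y|Z)$.*

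Appendix E contains the proof. The symmetric statistic needs a different theory.

## 3. Trace Formula

Let $T_U$ be the integral operator with kernel $k_U$ on $L^2(P)$, and let $R_U=T_U(T_U+\epsilon)^{-1}$. Define $S_q(\epsilon)$ by (1) with $R_U$ in place of $\widehat R_U$. Limits in this section and the next are taken as $\epsilon\to0$.

Write $R$ for the restriction of $R_Z$ to $L^2(P_Z)$ and $R(z,z')$ for its kernel. It has an orthonormal eigenbasis $(e_i)$ with eigenvalues $r_i\in(0,1)$. The *effective dimension* $N=N(\epsilon)=\sum_ir_i$ tends to infinity. Define a probability measure on $\mathcal Z\times[0,1]$ by

$$\omega_\epsilon(dz,dr)=\frac1N\sum_ir_i\,e_i(z)^2\,P_Z(dz)\,\delta_{r_i}(dr).$$

Its first marginal is $\nu_\epsilon=\ell P_Z/N$, where $\ell(z)=R(z,z)$ is the *leverage score*.

**Definition 1.** *The kernel $k_Z$ is local for $P_Z$ if*
$$\iint|z-z'|^2R(z,z')^2\,dP_Z(z)\,dP_Z(z')=o(N).$$

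**Definition 2.** *The law $P$ is regular if $P_z$ has a density $p(x,y|z)$ lying between two positive constants, and at least one of the following holds:*

*(a) $p$ is continuous;*

*(b) there is a finite measure $\varrho$ with $\limsup\int a\,d\nu_\epsilon\le\int a\,d\varrho$ for all bounded Borel $a\ge0$.*

Condition (b) involves only $k_Z$ and $P_Z$. When it holds, $p$ need only be measurable.

On $L^2(P_z)$, let $T_X(z)$ be the integral operator with kernel $k_X$, and let $E_0(z)$ be the projection on constants. For $0\le r<1$ put

$$R_X(z,r)=rT_X(z)\big(rT_X(z)+1-r\big)^{-1}.$$

Its strong limit $R_X(z,1)$ is conditional expectation given $X$ under $P_z$. Define $R_Y(z,r)$ in the same way, and set

$$\Phi_q(z,r)=\frac1r\Big\|R_Y(z,r)^{1/2}\big(I-rE_0(z)\big)R_X(z,r)^{1/2}\Big\|_{2q}^{2q},\qquad\Phi_q(z,0)=0 .$$

At $r=1$ the kernels disappear. Indeed, $\Phi_q(z,1)=\sum_j\rho_j(z)^{2q}$, where the $\rho_j(z)$ are the nontrivial canonical correlations of $P_z$. In particular,

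$$\Phi_1(z,1)=\chi^2(z):=\iint\frac{p(x,y|z)^2}{p(x|z)\,p(y|z)}\,dx\,dy-1 .$$

**Theorem 3.** *(Trace formula) If $k_Z$ is local and $P$ is regular, then for every $q\ge1$*

$$\frac{S_q(\epsilon)}{N(\epsilon)}=\int\Phi_q(z,r)\,\omega_\epsilon(dz,dr)+o(1).$$

*If also $N$ is slowly varying, meaning $N(2\epsilon)\sim N(\epsilon)$, then the integral equals $\int\sum_j\rho_j(z)^{2q}\,\nu_\epsilon(dz)+o(1)$.*

*Proof Sketch (Appendix A has the full proof).* If $(X,Y)$ is independent of $Z$, all operators split along the $e_i$ and the formula is exact. In general, a Neumann series expresses each $R_U$ through operators that are diagonal in $z$ and operators that are diagonal in $i$. By locality the two kinds commute up to negligible errors, so the trace can be computed separately for each pair $(z,r)$. □

The second statement has a converse, which needs no assumption on the kernel beyond those of Section 2.

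**Theorem 4.** *(Characterization of valid kernels) Fix $P_Z$ and the three kernels. The following are equivalent.*

*(i) $S_1(\epsilon)=o(\operatorname{Tr}R^2)$ for every continuous positive $p$ under which $X\perp\!\!\!\perp Y|Z$.*

*(ii) $k_Z$ is local and $N$ is slowly varying.*

*(iii) $S_1(\epsilon)/\operatorname{Tr}R^2=\int\chi^2\,d\nu_\epsilon+o(1)$ for every continuous positive $p$.*

*When they hold, $\operatorname{Tr}R^2\sim N$.*

Appendix B contains the proof. Thus a kernel that behaves correctly under conditional independence must measure an average of $\chi^2(z)$, and the weights must be its leverage scores.

## 4. Gaussian and Laplace Kernels

In this section $\mathcal Z$ is a convex body, and $Z$ has a density $p_Z$ on it that lies between two positive constants. The kernels $k_X$ and $k_Y$ remain arbitrary.

Let $\mu_{\mathcal Z}$ be the *equilibrium measure* of $\mathcal Z\subset\mathbb C^d$, that is, the normalized complex Monge–Ampère measure of its extremal plurisubharmonic function. It depends only on the set $\mathcal Z$. For the unit cube it is the product of arcsine laws shown in Section 1 (Bedford & Taylor, 1986).

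**Theorem 5.** *(Gaussian kernel) Let $k_Z$ be Gaussian with any fixed bandwidth, and put $L=\log(1/\epsilon)$. Then $k_Z$ is local, and*

$$N\sim\frac1{d!}\Big(\frac L{\log L}\Big)^d,\qquad\nu_\epsilon\to\mu_{\mathcal Z}\ \text{weakly},\qquad\inf_{\mathcal Z}\ell\ge cN\ \text{for small }\epsilon .$$

*Suppose $p$ lies between two positive constants, and either $p$ is continuous or $\mathcal Z$ is the unit cube. Then $P$ is regular and*

$$\frac{S_q(\epsilon)}{N(\epsilon)}\to\int\sum_j\rho_j(z)^{2q}\,\mu_{\mathcal Z}(dz).$$

*The limit vanishes if and only if $X\perp\!\!\!\perp Y|Z$.*

Appendix C contains the proof. The statement about $\nu_\epsilon$ also shows that Gaussian leverage score sampling eventually ignores the density of the data.

A Matérn kernel has spectral density proportional to $(\alpha^2+|t|^2)^{-\tau}$ with $\tau>d/2$. The Laplace kernel is the case $\tau=(d+1)/2$.

**Theorem 6.** *(Laplace and Matérn kernels) Let $k_Z$ be a Matérn kernel and $\theta=d/(2\tau)$. Suppose $p$ and $p_Z$ are continuous and positive. Then $k_Z$ is local, $\epsilon^\theta N$ has a positive finite limit, and*

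$$\frac{S_q(\epsilon)}{N(\epsilon)}\to\frac{\sin\pi\theta}{\pi\int p_Z^\theta}\int_{\mathcal Z}\int_0^1\Phi_q(z,r)\,r^{-\theta}(1-r)^{\theta-1}\,p_Z(z)^\theta\,dr\,dz .$$

*The limit is strictly positive for every such law.*

Appendix D contains the proof. Under conditional independence,
$$\Phi_1(z,r)=r^{-1}(1-r)^2\langle1,R_X(z,r)1\rangle\langle1,R_Y(z,r)1\rangle .$$
The limit then depends on the kernels and on the conditional marginals, although there is no dependence to measure.

## 5. Invariant Conditional Dependence Measure using Copulas

We now pass to the sample.

**Theorem 7.** *(Limits of the estimators) Assume the hypotheses of Theorem 5 or 6, and let $\epsilon_m\to0$. Assume also one of the following:*

*(i) the kernels are Lipschitz and $\epsilon_m^2m\to\infty$;*

*(ii) all three kernels are Gaussian and $\log(1/\epsilon_m)=o(m^{1/(8\bar d+16)})$.*

*Then $\operatorname{Tr}\widehat R_Z/N(\epsilon_m)\xrightarrow P1$, and $\widehat S_q/\operatorname{Tr}\widehat R_Z$ converges in probability to the limit in that theorem. The same holds for the copula versions when the hypotheses are imposed on the copula of $(X,Y,Z)$.*

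Appendix E contains the proof. Condition (ii) allows regularization far smaller than any power of $1/m$. With Laplace kernels, the theorem shows that $\widehat I^{COND}$ tends to infinity even when $I^{COND}=0$.

The Gaussian limit is not scale invariant. Take $\mathcal Z=[0,1]$ and an increasing diffeomorphism $\Gamma$ of this interval. Replacing $Z$ by $\Gamma(Z)$ changes the limit for $q=1$ to $\int\chi^2\circ\Gamma^{-1}\,d\mu_{\mathcal Z}$. If $\chi^2$ is continuous, stretching a neighborhood of any point $z$ brings this arbitrarily close to $\chi^2(z)$.

Ranks remove the dependence on scale, but they leave the arcsine weights. To remove those, we divide by the leverage scores. Let $\widetilde R_U=K_U(K_U+m\epsilon_mI)^{-1}$, where $K_U$ is the *uncentered* Gram matrix of the normalized ranks. Define

$$\widehat W=\widetilde R_{Y'}(I-\widetilde R_Z)\widetilde R_{X'},\qquad\widehat D_*=\frac1m\sum_{i=1}^m\frac{\sum_j\widehat W_{ij}^2}{(\widetilde R_Z)_{ii}} .$$

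Its target is $D_*(X,Y|Z)=\mathbb E\,\chi^2(Z)$, the $\chi^2$-divergence of $P$ from $P_{X|Z}P_{Y|Z}P_Z$. This quantity is symmetric in $X$ and $Y$, and it vanishes exactly under conditional independence. It is unchanged by every bimeasurable map $(x,y,z)\mapsto(\Gamma_1(x,z),\Gamma_2(y,z),\Gamma_3(z))$ in which $\Gamma_1(\cdot,z)$, $\Gamma_2(\cdot,z)$ and $\Gamma_3$ are invertible, because such a map carries both laws to their counterparts.

**Theorem 8.** *(Consistency of the invariant estimator) Suppose $(X,Y,Z)$ has continuous marginals and a copula density lying between two positive constants. Let $\epsilon_m\to0$ and assume condition (ii) of Theorem 7. Then*

$$\widehat D_*\xrightarrow PD_*(X,Y|Z).$$

Appendix E contains the proof. As a function of ranks, $\widehat D_*$ is exactly invariant to increasing transformations of the coordinates at every sample size.

## 6. Illustration

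The following feature selection problem can be solved in closed form. Let $Y$ and $Z$ be independent and uniform on $[0,1]$. Given $(Y,Z)$, let the feature $X_j$ have density $1+\vartheta_j(z)(2x-1)(2y-1)$, where $\vartheta_1(z)=z-\tfrac12$ and $\vartheta_2(z)=\tfrac13$. Then $\chi_j^2=\vartheta_j^2/9$, and Gaussian kernels give the following limits.

| Statistic | $X_1$ | $X_2$ | Selected |
|---|---|---|---|
| $\widehat S_1/\operatorname{Tr}\widehat R_Z$, raw or ranked data | $1/72$ | $1/81$ | $X_1$ |
| $\widehat S_1/\operatorname{Tr}\widehat R_Z$, after stretching $Z$ near $1/2$ | near $0$ | $1/81$ | $X_2$ |
| $\widehat D_*$, on any scale | $1/108$ | $1/81$ | $X_2$ |

The normalization is common to both features. Hence $\widehat I^{COND}$ itself selects different features on different scales, however large the sample is.

## 7. Conclusion

For continuous $Z$, the kernel conditional dependence statistic has a meaningful limit after division by the effective dimension. We computed this limit, characterized the kernels for which it measures conditional dependence, and removed its dependence on the geometry of $Z$. The results are first-order limits. We do not obtain convergence rates or a null distribution, and the density bounds exclude unbounded copula densities.

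# Supplementary Material

## A. Proof of Theorem 3

Let $\mathsf K$ be the Lebesgue $L^2$ space of the variables $(x,y)$. Multiplication by $\sqrt p$ identifies $L^2(P_z)$ with $\mathsf K$, and $L^2(P)$ with $L^2(P_Z;\mathsf K)=\mathsf K\otimes L^2(P_Z)$. For families of operators indexed by $\epsilon$, write $\mathbf A\approx\mathbf A'$ if $\|\mathbf A-\mathbf A'\|_{HS}^2=o(N)$.

**Step 1: operators built from functions of $(z,r)$.** Consider bounded functions on $\mathcal Z\times[0,1]$ with values in a separable Hilbert space. In case (a) of Definition 2, call such a function *admissible* if it is continuous. In case (b), call it admissible if it is Borel in $z$ and continuous in $r$.

For admissible $f$ and $\delta>0$ there is a vector-valued polynomial $f_0(z,r)$ with

$$\limsup\int\sup_r\|f(z,r)-f_0(z,r)\|^2\,\nu_\epsilon(dz)\le\delta.\tag{2}$$

In case (a) this is the Weierstrass theorem. In case (b), $z\mapsto f(z,\cdot)$ is a bounded Borel map into a separable Banach space of continuous functions. We first approximate it in $L^2(\varrho)$ by a continuous map, and then apply the Weierstrass theorem.

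For admissible $f$ with values in the Hilbert-Schmidt operators on $\mathsf K$, define

$$\operatorname{Op}(f)(h\otimes e_i)(z)=r_i\,e_i(z)\,f(z,r_i)h,\qquad h\in\mathsf K.$$

Summing over an orthonormal basis gives, for every bounded Borel $a(z)$,

$$\langle M_a\operatorname{Op}(f),\operatorname{Op}(g)\rangle_{HS}=N\int a(z)\,r\,\langle f,g\rangle_{HS}\,d\omega_\epsilon.\tag{3}$$

In particular $\|\operatorname{Op}(f)\|_{HS}^2=O(N)$. We claim that

$$\operatorname{Op}(f)^*\approx\operatorname{Op}(f^*).\tag{4}$$

By (2) and (3) it suffices to take $f=z^\alpha r^jH$ with a fixed operator $H$. The difference of the two sides is then $H^*\otimes[R^{j+1},M_{z^\alpha}]$. Locality says that $\sum_l\|[R,M_{z_l}]\|_{HS}^2=o(N)$, so the Leibniz rule proves (4).

**Step 2: symbols.** Say that a uniformly bounded family $\mathbf A$ has the uniformly bounded *symbol* $A(z,r)$ if, for every admissible $f$, both $Af$ and $fA$ are admissible and

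$$\mathbf A\operatorname{Op}(f)\approx\operatorname{Op}(Af),\qquad\operatorname{Op}(f)\mathbf A\approx\operatorname{Op}(fA).$$

This property is preserved by sums, by products, and by uniform norm limits of the families together with their symbols. It holds for two kinds of self-adjoint families.

- Suppose $\mathbf A$ acts at each $z$ by $A(z)$, which is norm continuous in case (a) and strongly Borel in case (b). Then the first relation is an equality.
- Suppose $\mathbf A$ acts on $\mathsf K\otimes e_i$ by $A(r_i)$, where $A(r)$ is strongly continuous on $[0,1]$. Then the second relation is an equality.

For either kind, the other relation follows by taking adjoints and using (4). Admissibility is preserved because a bounded strongly continuous family times a Hilbert-Schmidt operator is continuous in the Hilbert-Schmidt norm.

**Step 3: the symbols of the $R_U$.** Let $J(z)$ be multiplication by $\sqrt{p(\cdot,\cdot|z)}$. Put $\kappa=\sup p$ and $B=I-J^2/\kappa$, so that $\|B\|\le1-\inf p/\kappa<1$.

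Let $\mathsf T$ be the integral operator on $\mathsf K$ with kernel $k_X(x,x')$, and let $\mathsf P$ be the projection on functions of $x$. Put

$$A(r)=\kappa r\mathsf T(\kappa r\mathsf T+1-r)^{-1}\quad(r<1),\qquad A(1)=\mathsf P.$$

By the spectral theorem and universality, $0\preceq A(r)\preceq\mathsf P$, and $A(r)/r$ extends to a bounded strongly continuous function on $[0,1]$.

We have $T_{X'}=JT^0J$, where $T^0$ is the tensor product of $\mathsf T$ with the integral operator of $k_Z$ on $L^2(P_Z)$. The operator $\mathbf A=\kappa T^0(\kappa T^0+\epsilon)^{-1}$ acts on $\mathsf K\otimes e_i$ by $A(r_i)$. Since $J^2T^0+\epsilon=(I-B\mathbf A)(\kappa T^0+\epsilon)$,

$$R_{X'}=JT^0(J^2T^0+\epsilon)^{-1}J=\kappa^{-1}J\mathbf A\sum_{n\ge0}(B\mathbf A)^nJ.\tag{5}$$

The series converges in norm, uniformly in $\epsilon$. The same computation on $\mathsf K$ expresses $R_X(z,r)$ by the same series in $J(z)$, $B(z)$ and $A(r)$. This holds for $r<1$, and for $r=1$ by taking strong limits. Hence $R_{X'}$ has symbol $R_X(z,r)$. Likewise, $R_{Y'}$ has symbol $R_Y(z,r)$.

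Let $\mathsf P_0$ be the projection on constants in $\mathsf K$. Then $R_Z=J(\mathsf P_0\otimes R)J$ has symbol $rE_0(z)$. The operator $E_{X'}=Jp(x|z)^{-1}\mathsf PJ$ is of the first kind in Step 2, with symbol $R_X(z,1)$. The analogous statement holds for $E_{Y'}$.

**Step 4: the trace.** Put

$$\mathbf F=E_{Y'}(I-R_Z)R_{X'},\qquad\mathbf G=E_{X'}(I-R_Z)R_{Y'},$$

and let $F,G$ be their symbols from Step 3. We claim that $F/r$ is admissible and

$$\mathbf F\approx\operatorname{Op}(F/r).\tag{6}$$

Write $\mathbf F=E_{Y'}R_{X'}-R_ZR_{X'}$. The operator $H(z)=R_Y(z,1)J(z)\mathsf P$ has the bounded integral kernel $\sqrt{p(x,y|z)}\,p(x',y|z)/p(y|z)$. It is therefore admissible, and

$$E_{Y'}J\mathbf A=\operatorname{Op}\big(H(z)A(r)/r\big),\qquad R_Z=\operatorname{Op}(J\mathsf P_0)\,J.$$

By (5), each of the two terms of $\mathbf F$ is an operator $\operatorname{Op}(f)$ multiplied on the right by a family with a symbol. Step 2 gives (6), and the same argument applies to $\mathbf G$.

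Cyclicity of the trace gives $S_q=\operatorname{Tr}(\mathbf F\mathbf G)^q$ and $r\Phi_q=\operatorname{Tr}(FG)^q$. In particular, $\Phi_q$ is admissible. By (3), (4) and (6),

$$S_q=\big\langle\mathbf F^*,\mathbf G(\mathbf F\mathbf G)^{q-1}\big\rangle_{HS}=N\int\Phi_q\,d\omega_\epsilon+o(N).$$

**Step 5: slow variation.** We have $N(\epsilon)-N(2\epsilon)=\sum_ir_i(1-r_i)/(2-r_i)$. Consequently

$$N\text{ is slowly varying}\iff\operatorname{Tr}R^2\sim N\iff\int(1-r)\,d\omega_\epsilon\to0.\tag{7}$$

In that case every admissible scalar function $g$ satisfies

$$\int|g(z,r)-g(z,1)|\,d\omega_\epsilon\to0.\tag{8}$$

This is immediate for polynomials, and it follows in general from (2). Taking $g=\Phi_q$ completes the proof. □

## B. Proof of Theorem 4

Theorem 3 and (7) show that (ii) implies (iii), and (iii) clearly implies (i). Assume (i). We use the ridge regression identity

$$\langle f,R_Uf\rangle=\max_{h\in\mathcal H_U}\big\{2\langle f,h\rangle-\|h\|^2-\epsilon\|h\|_{\mathcal H_U}^2\big\}.\tag{9}$$

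Choose $u\in\mathcal H_X$ and $v\in\mathcal H_Y$ with mean zero and mean square one under Lebesgue measure. Restricting (9) to functions $h(x,z)=u(x)g(z)$ gives $R_{X'}\succeq cM_uR_ZM_u$. Similarly, $R_{Y'}\succeq cM_vR_ZM_v$. Hence

$$S_1\ge c\,\big\|R_Z^{1/2}M_v(I-R_Z)M_uR_Z^{1/2}\big\|_{HS}^2.$$

For a continuous function $a$ with small supremum norm, take the conditionally independent density $p=(1+a(z)u(x))(1+a(z)v(y))$. Then $\mathbb E[u|Z]=\mathbb E[v|Z]=a$ and $\mathbb E[uv|Z]=a^2$. The operator in the last display becomes

$$\Lambda_a=R^{1/2}M_a(I-R)M_aR^{1/2}.$$

Write $N_2=\operatorname{Tr}R^2$. By (i) and homogeneity, $\|\Lambda_a\|_{HS}^2=o(N_2)$ for every continuous $a$.

First take $a=1$. Since $-\epsilon\,dr_i/d\epsilon=r_i(1-r_i)$,

$$-\epsilon N_2'(\epsilon)=2\operatorname{Tr}[R\Lambda_1]\le2N_2^{1/2}\|\Lambda_1\|_{HS}=o(N_2).$$

For any $\delta\in(0,1)$ and small $\epsilon$, this gives $N_2(t)\le N_2(\epsilon)(\epsilon/t)^\delta$ for all $t<\epsilon$. Since $d(\epsilon r_i)/d\epsilon=r_i^2$,

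$$N_2(\epsilon)\le N(\epsilon)=\frac1\epsilon\int_0^\epsilon N_2(t)\,dt\le\frac{N_2(\epsilon)}{1-\delta}.$$

Thus $N$ is slowly varying by (7).

For general $a$ we have $0\preceq\Lambda_a\preceq\|a\|_\infty^2R$, so

$$\operatorname{Tr}\Lambda_a=\operatorname{Tr}[\Lambda_aR]+\operatorname{Tr}[\Lambda_a(I-R)]\le\|\Lambda_a\|_{HS}N_2^{1/2}+\|a\|_\infty^2(N-N_2)=o(N).$$

Finally, $[R,M_a]=RM_a(I-R)-(I-R)M_aR$, and each term has squared Hilbert-Schmidt norm at most $\operatorname{Tr}\Lambda_a$. Taking $a$ to be each coordinate proves locality. □

## C. Proof of Theorem 5

**Step 1: $R$ is nearly a polynomial projection.** Let $\sigma$ be the bandwidth and $\gamma(z)=e^{-|z|^2/2\sigma^2}$. Then $k_Z=\sum_\alpha\phi_\alpha\otimes\phi_\alpha$, where

$$\phi_\alpha(z)=\gamma(z)\frac{(z/\sigma)^\alpha}{\sqrt{\alpha!}},\qquad\sum_{|\alpha|=j}\phi_\alpha^2\le\frac{C^j}{j!}\ \text{ on }\mathcal Z.\tag{10}$$

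Let $\mathcal F_n$ consist of the functions $\gamma g$ with $g$ a polynomial of degree at most $n$. Let $\Pi_n$ be the projection on $\mathcal F_n$ in $L^2(P_Z)$, and let $D_n=\binom{n+d}d$ be its rank. From $R\preceq T_Z/\epsilon$ and (10),

$$\operatorname{Tr}[R(I-\Pi_n)]\le\frac{C^n}{\epsilon\,n!}.\tag{11}$$

Now let $f=\gamma\sum_\alpha c_\alpha z^\alpha\in\mathcal F_n$. Expand the polynomial in the Legendre basis of a cube contained in $\mathcal Z$. Each basis element of degree at most $n$ has monomial coefficients of total size at most $C^n$. Hence $\sum_\alpha c_\alpha^2\le C^n\|f\|^2$. Using $\alpha!\le n!$, and (9) with $h=f$, we get

$$\langle f,(I-R)f\rangle\le\epsilon\|f\|_{\mathcal H_Z}^2\le\epsilon\,C^nn!\,\|f\|^2.\tag{12}$$

Take $n=\lfloor L/\log L\rfloor$ and $n_\pm=\lfloor(1\pm\delta)n\rfloor$. Then $\log n_\pm!=(1\pm\delta+o(1))L$ and $C^{n_\pm}=e^{o(L)}$. Applying (11) at $n_+$ and (12) at $n_-$ gives

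$$\operatorname{Tr}[R(I-\Pi_n)]+\operatorname{Tr}[(I-R)\Pi_n]\le D_{n_+}-D_{n_-}+o(1).$$

Since $\delta$ is arbitrary, both traces are $o(D_n)$. Their difference is $N-D_n$, so $N\sim D_n\sim n^d/d!$. In particular, $N$ is slowly varying.

Write $R-\Pi_n=R(I-\Pi_n)-(I-R)\Pi_n$. The Cauchy–Schwarz inequality gives

$$\|R-\Pi_n\|_1\le\sqrt{N\operatorname{Tr}[R(I-\Pi_n)]}+\sqrt{D_n\operatorname{Tr}[(I-R)\Pi_n]}=o(N).\tag{13}$$

**Step 2: locality and the weights.** Multiplication by a coordinate maps $\mathcal F_{n-1}$ into $\mathcal F_n$. Its commutator with $\Pi_n$ is therefore bounded and has rank at most $2(D_n-D_{n-1})=o(N)$. Together with (13), this proves locality.

Let $\beta_n=\Pi_n(z,z)P_Z(dz)/D_n$. By (13), $\nu_\epsilon-\beta_n\to0$ in total variation. The measure $\beta_n$ is the one that Fact 2 in Appendix F associates with $\gamma^2P_Z$, and Fact 1 verifies the hypothesis of Fact 2. Thus $\nu_\epsilon\to\mu_{\mathcal Z}$ weakly.

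Suppose $\mathcal Z$ is the unit cube. We have $\Pi_n(z,z)=\sup_{f\in\mathcal F_n}f(z)^2/\|f\|^2$. Comparing with Lebesgue measure, allowing degree $n$ in each variable, and using Fact 3, we obtain

$$\Pi_n(z,z)\le C(n+1)^d\prod_l\big(z_l(1-z_l)\big)^{-1/2}.$$

Hence $\beta_n\le C\mu_{\mathcal Z}$, and condition (b) holds with $\varrho=C\mu_{\mathcal Z}$. Approximation by continuous functions in $L^1(\mu_{\mathcal Z})$ then gives $\int a\,d\nu_\epsilon\to\int a\,d\mu_{\mathcal Z}$ for all bounded Borel $a$.

In both cases of the theorem, Theorem 3 now gives the stated limit.

**Step 3: the lower bound on $\ell$.** We have
$$\ell(z)=\sup_{h\in\mathcal H_Z}\frac{h(z)^2}{\|h\|^2+\epsilon\|h\|_{\mathcal H_Z}^2}.$$
By (12), $\ell(z)\ge\frac12\Pi_{\lfloor n/2\rfloor}(z,z)$ for small $\epsilon$.

Enclose $\mathcal Z$ in a cube. Then $P_Z$ is at most a constant times the product arcsine law of that cube. The orthonormal Chebyshev polynomials of degree at most $s=\lfloor n/2d\rfloor$ in each variable give

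$$\ell(z)\ge c\prod_{l=1}^d\Big(1+2\sum_{j=1}^s\cos^2jt_l\Big),$$

where $\cos t_l$ are the rescaled coordinates of $z$. Since $\cos^2t+\cos^22t\ge7/16$, each factor is at least $\frac7{16}\lfloor s/2\rfloor$. Hence $\ell\ge cN$.

It follows that $\mu_{\mathcal Z}\ge cP_Z$, so a zero limit forces conditional independence. Conversely, conditional independence gives $\chi^2=0$ almost everywhere for $\mu_{\mathcal Z}$. This follows from continuity of $p$, or on the cube from $\mu_{\mathcal Z}\ll P_Z$. □

## D. Proof of Theorem 6

**Step 1: locality.** Let $\mathcal H$ be the space of the kernel on all of $\mathbb R^d$. Let $\iota:\mathcal H\to L^2(P_Z)$ be restriction and $\mathsf C=\iota^*\iota$, so that $R=\iota(\mathsf C+\epsilon)^{-1}\iota^*$.

Take $a\in C_c^\infty(\mathbb R^d)$ equal to a coordinate on $\mathcal Z$, and let $\mathsf M$ be multiplication by $a$ on $\mathcal H$. From $M_a\iota=\iota\mathsf M$ we get $\mathsf C\mathsf M=\mathsf M^*\mathsf C$. Therefore

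$$[M_a,R]=Q(\mathsf M-\mathsf M^*)Q^*,\qquad Q=\sqrt\epsilon\,\iota(\mathsf C+\epsilon)^{-1}.$$

Since $QQ^*=R(I-R)$, we have $\|Q\|\le1$ and $\|Q\|_{HS}^2\le N$.

Put $w(t)=(\alpha^2+|t|^2)^{\tau/2}$. In isometric Fourier coordinates, $\mathsf M$ has kernel $\hat a(t-t')w(t)/w(t')$ up to a constant factor. The kernel $\hat a(t-t')$ is self-adjoint. By the mean value theorem and Peetre's inequality,

$$\Big|\frac{w(t)}{w(t')}-1\Big|\le C\,\frac{(1+|t-t'|)^{\tau+2}}{1+|t'|}.$$

The difference of the two kernels is thus Hilbert-Schmidt on $\{|t'|\le s\}$. On the complement it has operator norm $O(1/s)$ by Young's inequality. Consequently $\|[M_a,R]\|_{HS}\le C_s+C\sqrt N/s$ for every $s$, which proves locality.

**Step 2: the limit of $\omega_\epsilon$.** For continuous $a$ and small $|t|$, let $\mathsf C_t$ be the operator $\mathsf C$ for the weight $(1+ta)p_Z$. Let $n_t(\lambda)$ count its eigenvalues above $\lambda$. Fact 4 and dominated convergence give

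$$\epsilon^\theta\log\det(I+\mathsf C_t/\epsilon)=\epsilon^\theta\int_0^\infty\frac{n_t(\epsilon\lambda)}{1+\lambda}\,d\lambda\to\frac{c_0\pi}{\sin\pi\theta}\int\big((1+ta)p_Z\big)^\theta.$$

The left side is concave in $t$, so the derivatives at $t=0$ also converge:

$$\epsilon^\theta\operatorname{Tr}[M_aR]\to\frac{c_0\pi\theta}{\sin\pi\theta}\int a\,p_Z^\theta.\tag{14}$$

Taking $a=1$ gives the asymptotics of $N$.

Let $\nu$ be the probability measure with density proportional to $p_Z^\theta$. Replacing $\epsilon$ by $\epsilon/s$ changes $r_i$ to $sr_i/(1-(1-s)r_i)$. Hence (14) gives, for every $s>0$,

$$\int\frac{a(z)}{1-(1-s)r}\,d\omega_\epsilon\to s^{\theta-1}\int a\,d\nu.$$

Expanding in powers of $1-s$ shows that every weak limit point $\omega$ satisfies

$$\int a(z)\,r^j\,d\omega=\frac{(1-\theta)(2-\theta)\cdots(j-\theta)}{j!}\int a\,d\nu,\qquad j\ge0.$$

These are the moments of $\nu\otimes\mathrm{Beta}(1-\theta,\theta)$, so $\omega_\epsilon$ converges weakly to this measure. Since $\Phi_q$ is continuous, Theorem 3 gives the stated limit.

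**Step 3: positivity.** For $0<r<1$, the ranges of $R_X(z,r)^{1/2}$ and $R_Y(z,r)^{1/2}$ are dense in the functions of $x$ and of $y$ respectively. Both closures contain the constant $1$, and $\langle1,(I-rE_0(z))1\rangle=1-r\ne0$. Hence $\Phi_q(z,r)>0$. □

## E. Proofs of Theorems 7, 2 and 8

Let $\xi_i$ be the observations. In the copula case, let them be the true copula transforms. Let $\hat\xi_i$ be the points actually used, which are either the $\xi_i$ or the normalized ranks. By the Dvoretzky–Kiefer–Wolfowitz inequality, $\max_i|\hat\xi_i-\xi_i|=O_p(m^{-1/2})$.

Put $\epsilon=\epsilon_m$. For the feature map $\phi_U$, let $\mathsf C_U=\mathbb E[\phi_U\otimes\phi_U]$ and $\psi_U=(\mathsf C_U+\epsilon)^{-1/2}\phi_U$. Define

$$\Psi_Uh=\langle h,\psi_U(\cdot)\rangle\in L^2(P),\qquad\widehat\Psi_Uh=m^{-1/2}\big(\langle h,\psi_U(\hat\xi_i)\rangle\big)_{i\le m}\in\mathbb R^m.$$

Put $\Gamma_{UU'}=\Psi_U^*\Psi_{U'}$ and $\widehat\Gamma_{UU'}=\widehat\Psi_U^*\widehat\Psi_{U'}$. We control three quantities:

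$$b=\max_U\sup\|\psi_U\|,\qquad\zeta=\max_{U,i}\|\psi_U(\hat\xi_i)-\psi_U(\xi_i)\|,\qquad\eta=\max_{U,U'}\|\widehat\Gamma_{UU'}-\Gamma_{UU'}\|_{HS}.$$

**Lemma 1.** *Under condition (i) of Theorem 7, $b^2m^{-1/2}+\zeta+\eta\xrightarrow P0$ for every law $P$. Under condition (ii) and the density bounds, $b^4m^{-1/2}+b\zeta+b^2\eta\xrightarrow P0$.*

*Proof.* Let $\eta_0$ be the value of $\eta$ when $\hat\xi_i=\xi_i$. A variance bound gives $\eta_0=O_p(b^2m^{-1/2})$. At those points $\|\widehat\Psi_U\|^2\le1+\eta_0$, and moving the points changes $\widehat\Psi_U$ by at most $\zeta$ in Hilbert-Schmidt norm. Thus

$$\eta\le\eta_0+2\zeta\sqrt{1+\eta_0}+\zeta^2.$$

For Lipschitz kernels, $\|\phi_U(\xi)-\phi_U(\xi')\|^2\le C|\xi-\xi'|$. Hence $b\le C\epsilon^{-1/2}$ and $\zeta=O_p(\epsilon^{-1/2}m^{-1/4})$, which proves the first claim.

For Gaussian kernels, rescale the blocks to a common bandwidth and expand $h\in\mathcal H_U$ as in (10). Truncate at degree $\lceil L\rceil$. By the Cauchy–Schwarz inequality on a complex neighborhood of the support, the remainder has $C^1$ norm at most

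$$C^L(\lceil L\rceil!)^{-1/2}\|h\|_{\mathcal H_U}\le\sqrt\epsilon\,\|h\|_{\mathcal H_U}$$

for small $\epsilon$. Applying Fact 1 to the truncated part, and using the lower bound on the density, gives

$$\|h\|_{C^1}\le CL^{\bar d+2}\big(\|h\|^2+\epsilon\|h\|_{\mathcal H_U}^2\big)^{1/2}.$$

By duality, $b$ and the Lipschitz constants of the $\psi_U$ are at most $CL^{\bar d+2}$. The quantities in the second claim are therefore $O_p(L^{4\bar d+8}m^{-1/2})=o_p(1)$. □

Since $b^2\ge N\to\infty$, the conclusion of the second claim implies that of the first.

**Proof of Theorem 7.** Centering changes a Gram matrix by rank at most two. It therefore changes each $\widehat R_U$ by at most $2$ in trace norm, and $\widehat S_q$ by at most $8q$. Since $N\to\infty$, we may use the uncentered matrices $\widetilde R_U$, formed at the points $\hat\xi_i$. They satisfy

$$R_U=\Psi_U\Psi_U^*,\qquad\widetilde R_U=\widehat\Psi_UB_U\widehat\Psi_U^*,\qquad B_U=(I+\widehat\Gamma_{UU}-\Gamma_{UU})^{-1}.$$

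Put $\Theta=\Gamma_{Y'X'}-\Gamma_{Y'Z}\Gamma_{ZX'}$ and $\widehat\Theta=\widehat\Gamma_{Y'X'}-\widehat\Gamma_{Y'Z}B_Z\widehat\Gamma_{ZX'}$. Then $S_q=\|\Theta\|_{2q}^{2q}$, and the uncentered statistic is $\|B_{Y'}^{1/2}\widehat\Theta B_{X'}^{1/2}\|_{2q}^{2q}$.

On the event $\eta\le1/2$, all these factors have bounded operator norm. Moreover, $B_U-I$ and $B_U^{1/2}-I$ have Hilbert-Schmidt norm at most $2\eta$. Hence

$$\big\|B_{Y'}^{1/2}\widehat\Theta B_{X'}^{1/2}-\Theta\big\|_{HS}\le C\eta.\tag{15}$$

Since $S_q=O(N)$, this gives $\widehat S_q=S_q+o_p(N)$.

Also, $\operatorname{Tr}\widetilde R_Z=(1+O(\eta))\|\widehat\Psi_Z\|_{HS}^2$. The norm $\|\widehat\Psi_Z\|_{HS}$ is within $\zeta$ of the square root of $m^{-1}\sum_i\|\psi_Z(\xi_i)\|^2=N+O_p(b^2m^{-1/2})$. Thus $\operatorname{Tr}\widehat R_Z/N\xrightarrow P1$. □

**Proof of Theorem 2.** Repeat the argument for (15) with $Y$ in place of $Y'$ and with the centered features $\phi_U-\mathbb E\phi_U$. Centering the Gram matrix changes $\widehat\Psi_U$ by the sample mean of $\psi_U$, whose norm is at most $O_p(bm^{-1/2})+\zeta$. So (15) still holds with $\eta\xrightarrow P0$.

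Let $R_U^c$ be the population operators of the centered features. It remains to find the limit of the Hilbert-Schmidt norm of

$$(R_Y^c)^{1/2}(I-R_Z^c)(R_{X'}^c)^{1/2}=(R_Y^c)^{1/2}\cdot E_YE_{X'}\cdot(I-R_Z^c)(R_{X'}^c)^{1/2}.$$

The middle factor is Hilbert-Schmidt by assumption. The outer factors are contractions, and they converge strongly together with their adjoints because $R_U^c\to E_U-E_0$ strongly. The product therefore converges in Hilbert-Schmidt norm to $E_Y(E_{X'}-E_Z)$.

By the proof of Theorem 1, the squared norm of this operator is $D_{HS}(X,Y|Z)$. The copula transformation does not change the conditional expectations, so the copula version has the same limit. □

**Proof of Theorem 8.** Work on the copula scale, where Theorem 5 applies. Let $W=R_{Y'}(I-R_Z)R_{X'}$, and let $s(\xi)=\int W(\xi,\xi')^2\,dP(\xi')$ be the squared norm of a row of its kernel. Then

$$s(\xi)=\langle\psi_{Y'}(\xi),\Omega\,\psi_{Y'}(\xi)\rangle,\qquad m\sum_j\widehat W_{ij}^2=\langle\psi_{Y'}(\hat\xi_i),\widehat\Omega\,\psi_{Y'}(\hat\xi_i)\rangle,$$

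where

$$\Omega=\Theta\Gamma_{X'X'}\Theta^*,\qquad\widehat\Omega=B_{Y'}\widehat\Theta B_{X'}\widehat\Gamma_{X'X'}B_{X'}\widehat\Theta^*B_{Y'}.$$

When $\eta\le1/2$, we have $\|\widehat\Omega-\Omega\|\le C\eta$. Lemma 1 now gives, uniformly in $i$,

$$m\sum_j\widehat W_{ij}^2=s(\xi_i)+o_p(1),\qquad m(\widetilde R_Z)_{ii}=\ell(Z_i)+o_p(1).$$

Since $\ell\ge cN\to\infty$ and $s\le b^2$, Chebyshev's inequality yields

$$\widehat D_*=(1+o_p(1))\,\mathbb E\big[s(\xi)/\ell(Z)\big]+o_p(1).$$

It remains to evaluate the expectation. By (6) and Step 3 of Appendix A, $W=R_{Y'}\mathbf F\approx\operatorname{Op}(R_YF/r)$. The function $g=r\|R_YF/r\|_{HS}^2$ is admissible, and $g(z,1)=\chi^2(z)$.

The weight $a=N/\ell$ is bounded uniformly for small $\epsilon$, and $a\nu_\epsilon=P_Z$. Therefore (3) and (8) give

$$\mathbb E\frac{s(\xi)}{\ell(Z)}=\frac{\langle M_aW,W\rangle_{HS}}N=\int a\,g\,d\omega_\epsilon+o(1)=\int\chi^2\,dP_Z+o(1).\qquad\square$$

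## F. Known Results Used in the Proofs

**Fact 1.** *(Wilhelmsen, 1974) On a fixed convex body in $\mathbb R^k$, every polynomial $g$ of degree at most $n$ satisfies $\|\nabla g\|_\infty\le Cn^2\|g\|_\infty$.*

It follows that $|g|\ge\|g\|_\infty/2$ on a set of volume at least $cn^{-2k}$. Hence $\|g\|_\infty\le Cn^k\|g\|_{L^2(dz)}$ for $n\ge1$.

**Fact 2.** *(Berman et al., 2011) Let $\mathcal Z\subset\mathbb R^d$ be a convex body and $\lambda$ a finite measure on it. Suppose that for each $\delta>0$, all polynomials satisfy $\sup_{\mathcal Z}|g|\le C_\delta e^{\delta\deg g}\|g\|_{L^2(\lambda)}$. If $g_1,\dots,g_{D_n}$ is an $L^2(\lambda)$-orthonormal basis of the polynomials of degree at most $n$, then $D_n^{-1}\sum_jg_j^2\,d\lambda\to\mu_{\mathcal Z}$ weakly.*

**Fact 3.** *(Szegő, 1975, Theorem 7.3.3) The orthonormal Legendre polynomials $L_j$ on $[0,1]$ satisfy $L_j(t)^2\le C\,(t(1-t))^{-1/2}$ with an absolute constant.*

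**Fact 4.** *(Widom, 1963) Let $w$ be continuous and positive on a convex body in $\mathbb R^d$. For a Matérn kernel acting on $L^2(w\,dz)$, the number of eigenvalues above $\lambda$ is asymptotic to $c_0\lambda^{-\theta}\int w^\theta$ as $\lambda\to0$. Here $\theta=d/(2\tau)$, and $c_0>0$ depends only on the kernel.*
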